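# On the VC Dimension of 1-Bit Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic unit of a binarized network is a perceptron whose $N$ weights and $N$ inputs are all $\pm1$. Its VC dimension $d(N)$ has been known only to lie between $N/2+O(1)$ and $N$. Mertens (1996) suspected that $d(N)/N$ has no limit, and Mertens and Engel (1997) conjectured that the limit, if it exists, exceeds $1/2$. We settle both questions. The limit exists, equals $\sup_{N\text{ odd}}d(N)/(N+1)$, and is at least $29/32$. It therefore exceeds the storage capacity $0.833$ for random inputs. The proof builds ternary registers out of a vanishing fraction of the binary weights and uses them to simulate integer arithmetic. We also show that $d(N)=N$ for odd $N$ only when $N\in\{1,3,7\}$, whereas ternary weights attain $N$, and that 1-bit parity trees with a fixed number of hidden units attain $N-O(\sqrt N)$. The exact value of the limit remains open.

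## 1 Introduction

Weight quantization reduces the memory and arithmetic cost of a neural network, and it is natural to ask how much expressive power survives at the lowest precision. Zhang [14] studied this question through universal approximation. He programs integer arithmetic into dedicated groups of units with small weights, and argues that the ternary format $\{0,\pm1\}$ is the lowest precision at which this works. We carry the comparison of binary and ternary weights over to a question about the VC dimension.

Consider the classifiers $x\mapsto\operatorname{sgn}(w\cdot x)$ with $w,x\in\{\pm1\}^N$, known as the Ising perceptron, and let $d(N)$ be their VC dimension. Counting gives $d(N)\le N$. If inputs could contain zeros, the unit vectors would give equality. With Boolean inputs, every weight contributes to every prediction, and the known constructions spend about half of the weights on cancelling this interference. Mertens [11] proved $d(N)\ge(N+3)/2$ for odd $N\ge3$. Mertens and Engel [12] improved this to $(N+9)/2$ for odd $N\ge17$. To our knowledge, no better asymptotic bound has appeared since.

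Small cases are irregular. Computer searches gave $d(3)=3$, $d(5)=4$, $d(7)=7$, $d(9)=7$, $d(15)\ge13$ and $d(31)\ge24$ [11, 12]. The jumps at $N=2^n-1$ led Mertens to doubt that $d(N)/N$ converges. Both papers predict that the limit is larger than $1/2$ if it exists.

We address three questions.

1. Does $d(N)/N$ converge?
2. Can a 1-bit perceptron asymptotically shatter more than half a point per weight?
3. When does a quantized model reach the full dimension $N$?

**Theorem 1 (VC Capacity).** *The limit $\alpha=\lim_{N\to\infty}d(N)/N$ exists, and the following hold.*

*i) $\displaystyle\alpha=\sup_{N\text{ odd}}\frac{d(N)}{N+1}$. Weights in $\{0,1\}$ give the same limit.*

*ii) $d(N)\ge\frac{29}{32}N-O(N^{19/20})$. In particular, $\alpha\ge0.90625$.*

Theorem 1 answers the first two questions. It shows that the exceptional small cases propagate to all large dimensions. For example, the single value $d(7)=7$ already implies $\alpha\ge7/8$.

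**Theorem 2 (Full Dimension).** *On inputs from $\{\pm1\}^N$, the following hold.*

*i) The perceptron with ternary weights has VC dimension $N$ for every $N\ge3$.*

*ii) For odd $N$, we have $d(N)=N$ if and only if $N\in\{1,3,7\}$.*

*iii) The 1-bit parity tree with $K\ge2$ hidden units has VC dimension $N-O(\sqrt{KN})$.*

Theorem 2 addresses the third question. Table 1 compares our bounds with earlier ones. We do not determine $\alpha$, and in particular we do not decide whether $\alpha<1$.

**Table 1.** VC dimension with $\pm1$ weights and inputs.

| Studies | Model | Lower bound | Upper bound | Limit of VC dimension$/N$ |
|---|---|---|---|---|
| Mertens [11] | perceptron, $N$ odd | $(N+3)/2$ | $N$ | existence doubted |
| Mertens and Engel [12] | perceptron, $N$ odd | $(N+9)/2$ | $N$ | conjectured $>1/2$ |
| Theorems 1 and 2 | perceptron, $N$ odd | $\alpha N-o(N)$ | $\alpha(N+1)$; $N-1$ for $N\ge9$ | $\alpha\ge29/32$ |
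| Mertens and Engel [12] | parity tree | $K(d(N/K)-1)+1$ | $N$ | open |
| Theorem 2 | parity tree | $N-O(\sqrt{KN})$ | $N$ | $1$ for fixed $K$ |

Section 2 fixes the setting and reviews earlier work. Section 3 explains the construction, Section 4 states the formal results, and Section 5 discusses what remains open. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notations

Let $[N]=\{1,\dots,N\}$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_A$ for the indicator of $A$, $e_j$ for a unit vector, and $\odot$ for the entrywise product. For a set $A$ of coordinates, $w(A)=\sum_{j\in A}w_j$. A vector is *balanced* if its entries sum to zero. We set $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ otherwise.

A set of inputs is *shattered* by a class if the class realizes all of its labelings. The VC dimension is the largest size of a shattered set.

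### 2.2 Weight Quantization of Perceptrons

Inputs always lie in $\{\pm1\}^N$. We denote by $d(N)$, $d_{01}(N)$ and $d_{\rm ter}(N)$ the VC dimensions of $x\mapsto\operatorname{sgn}(w\cdot x)$ with weights in $\{\pm1\}$, $\{0,1\}$ and $\{0,\pm1\}$, respectively.

For $\pm1$ weights and odd $N$, the setting of [11, 12], the inner product never vanishes. The function $d$ is nondecreasing: append an input coordinate $+1$, with weight $+1$ if $N$ is odd and $-1$ if $N$ is even. The function $d_{01}$ is nondecreasing because zero weights can be appended.

A *parity tree* has $N=Kn$ weights in $\{\pm1\}$, with $n$ odd. It splits inputs and weights into $K$ blocks of length $n$ and outputs $\prod_{\kappa=1}^K\operatorname{sgn}(w^\kappa\cdot x^\kappa)$.

Our analysis goes through the following finite objects.

**Definition.** A *$(k,r,s)$-seed* is a list of real affine functions $\varphi_1,\dots,\varphi_r$ on $\mathbb R^k$ with the following property. For every $y\in\{\pm1\}^r$ there is $u(y)\in\{\pm1\}^k$, with at most $s$ entries equal to $+1$, such that $y_i\varphi_i(u(y))>0$ for all $i$. The seed is *admissible* if $s\le k/2$.

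Placing two seeds on disjoint coordinates adds their parameters. The function $\varphi(u)=u$ is a $(1,1,1)$-seed. We put
$$\alpha^*=\sup\{r/k:\ \text{an admissible }(k,r,s)\text{-seed exists}\}\le1 .$$

### 2.3 Related Works

The closest works are [11, 12]. Their constructions use nearly balanced weights to isolate individual coordinates, and we start from the same observation.

Most other work on this model concerns random inputs. Krauth and Mézard [9] predicted that about $0.833N$ random patterns can be stored. For Gaussian inputs, Ding and Sun [4] and Huang [6] proved the lower and upper bounds subject to numerical conditions, which Shmalo [13] verifies. For real weights, the storage capacity $2N$ is twice the VC dimension [3]. Theorem 1 shows that the order of the two quantities is reversed for 1-bit weights.

Several ingredients come from elsewhere. The comparison with the ternary format is taken from Zhang [14]. The division into data and arithmetic registers resembles that of Zhang, who builds on Kidger and Lyons [7]. We use no theorem from either paper. Balancing by switching a prefix is due to Knuth [8]. Lemma 4 is an elementary relative of Kashin representations [10], and Lemma 5 is the identity behind the negative eigenvalue of Bruck's net graphs [2].

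Our seeds use the bracket matching of Greene and Kleitman [5]. Benjamini, Cohen and Shinkar [1] used this matching to construct a bijection between the cube and a Hamming ball that is computable by constant-depth threshold circuits. A seed must decode each bit with a single threshold gate.

## 3 Proof Sketches

For $A\subseteq[N]$, the input $x_A=2\mathbf 1_A-\mathbf 1$ satisfies
$$w\cdot x_A=2w(A)-w([N]). \tag{1}$$
If $w$ is balanced, this input *reads* the sum $w(A)$ and ignores all other weights. Storing one label per weight therefore works if the weights can be balanced. In the worst case this takes $N/2$ spare weights, which explains the earlier bounds.

An admissible seed removes the imbalance. It encodes any $r$ labels by $k$ weights with nonpositive sum. After its constant terms are negated, it encodes them with nonnegative sum. We take many copies, using the first version on a prefix and the second on the rest. For some prefix, the total is nearly zero.

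The obstacle is that a seed has arbitrary coefficients, while (1) provides only the coefficients $0$ and $1$. We supply the missing arithmetic through registers.

A *register of length $\ell$* consists of $\ell$ weights, its *front*, and $\ell$ further weights, its *mirror*, which are set to the negatives of the front. A register is always balanced. It can hold any integer $z$ with $|z|\le\ell$ and $z\equiv\ell\pmod 2$, in the sense that its front sums to $z$ and its mirror to $-z$. A register of length $2$ is thus a ternary weight with values $\{0,\pm2\}$, and a register of even length is a sum of such weights.

To multiply a data weight by an integer $a$, we arrange the data in affine planes over $\mathbb F_D$. Reading $a$ lines through a point, without the point itself, gives the sum of the line totals minus $a$ times the weight at that point. It remains to cancel the line totals.

Storing each total in its own register would take as many weights as the line itself. We show that many totals can be stored jointly at a cost of $O(D^{4/5})$ each. The whole arithmetic then uses $o(N)$ weights.

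Conversely, every shattered set is a seed, because one of its points can be used to force a negative weight sum. The two directions together give the limit.

## 4 Main Results

### 4.1 Existence of the VC Capacity

**Theorem 3.** *If an admissible $(k,r,s)$-seed exists, then $d(N)\ge\frac rkN-O(N^{19/20})$, where the constant depends only on the seed.*

Theorem 3 says that real coefficients and biases can be simulated with Boolean inputs at no asymptotic cost. Its proof rests on two lemmas, one for storage and one for multiplication.

**Lemma 4.** *For all integers $K,B\ge1$ there are a set $I$ of at most $18(K+B)B^{4/5}$ coordinates and subsets $A_1,\dots,A_K\subseteq I$ with the following property. For all odd integers $v_1,\dots,v_K\in[-B,B]$, some balanced $w\in\{\pm1\}^I$ satisfies $w(A_i)=v_i$ for every $i$.*

We call such a system a *bank*. Lemma 4 is proved in Appendix A.

**Lemma 5.** *Let $D$ be prime and $\Pi=\mathbb F_D^2$. Let $\ell_\tau(p)$ be the line of slope $\tau$ through $p$. For $0\le a\le D$, put $U_a(p)=\bigcup_{0\le\tau<a}\ell_\tau(p)\setminus\{p\}$. Then every $w\in\{\pm1\}^\Pi$ satisfies*
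$$-a\,w_p=w(U_a(p))-\sum_{\tau<a}w(\ell_\tau(p)),\tag{2}$$
$$a\,w_p=w(\Pi\setminus U_a(p))-w(\Pi)+\sum_{\tau<a}w(\ell_\tau(p)).\tag{3}$$

*Proof.* The $a$ lines meet only at $p$, so their totals add up to $w(U_a(p))+aw_p$. This is (2), and (3) is its negative. $\square$

Appendix B completes the proof of Theorem 3. The next result gives the converse.

**Theorem 6.** *For odd $N$, we have $d(N)\le\alpha^*(N+1)$. Moreover, $d(N)/N$ and $d_{01}(N)/N$ both converge to $\alpha^*$.*

The proof is in Appendix C.

**Remarks.** By Theorem 6, the ratios $d(N)/(N+1)$ for odd $N$ are at most $\alpha^*$ and tend to $\alpha^*$. This proves Theorem 1(i), with $\alpha=\alpha^*$. $\square$

### 4.2 Lower Bound on the VC Capacity

**Theorem 7.** *There exist a $(9,8,4)$-seed and a $(14,13,8)$-seed.*

Both seeds have one coordinate per label, arranged in a cycle, and one switch coordinate. If many labels are negative, the switch is off and the labels are stored directly. If few are negative, the switch is on. The negative positions are then treated as opening brackets, and the seed stores the positions of the closing brackets. When there are few brackets, one linear threshold recognizes each opening bracket.

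The first seed is optimal for its size, since $\{\pm1\}^9$ has exactly $2^8$ points with at most four positive entries. The full proof is in Appendix D.

**Remarks.** Two copies of the first seed and one copy of the second form a $(32,29,16)$-seed, which is admissible. Theorem 3 now gives Theorem 1(ii). $\square$

### 4.3 Attaining the Full Dimension

**Theorem 8.** *We have $d_{\rm ter}(N)=N$ for $N\ge3$. For odd $N$, we have $d(N)=N$ if and only if $N\in\{1,3,7\}$.*

Zero weights let a ternary perceptron balance itself at no cost. For binary weights, $d(N)=N$ means that $w\mapsto\operatorname{sgn}(Xw)$ is a bijection of the cube for some sign matrix $X$. We show that $X$ must come from a Sylvester–Hadamard matrix, and that these matrices fail from order $16$ on. The proof is in Appendix E.

**Theorem 9.** *There is an absolute constant $C$ such that, for $K\ge2$ and odd $n$, the parity tree has VC dimension between $K(n-C\sqrt n)$ and $Kn$.*

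Here a second hidden unit can negate the output of the first, so prefix switching needs no seed. The proof is in Appendix F.

**Remarks.** Theorems 8 and 9 together prove Theorem 2. $\square$

## 5 Conclusions and Prospects

We proved that the VC dimension of the 1-bit perceptron is $\alpha N+o(N)$ for a constant $\alpha\ge29/32$. This confirms the conjecture of Mertens and Engel and rules out the irregular asymptotics suspected by Mertens. We also found all odd dimensions in which the counting bound is attained, and determined the VC dimension of 1-bit parity trees to first order.

The main remaining problem is the value of $\alpha$. By Theorems 3 and 6, it is equivalent to a geometric question: how many hyperplanes can be placed in $\mathbb R^k$ so that every sign pattern is attained by a $0/1$ vector with at most $k/2$ ones? Any finite example with ratio above $29/32$ improves our bound. We expect that $\alpha<1$, which would separate binary from ternary weights by a constant factor, but we have not proved it.

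## Appendix A. Full Proof of Lemma 4

Let $G$ be the $3\times4$ matrix whose columns are the vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. Then $GG^\top=4I_3$ and $G\mathbf 1=0$. For $v\in[-1,1]^3$, put
$$z_\sigma=\tfrac12(\sigma\cdot v-v_1v_2v_3),$$
so that $Gz=2v$. At a vertex $v$ of the cube, $z_\sigma$ is the majority of $\sigma_1v_1,\sigma_2v_2,\sigma_3v_3$. Since $z_\sigma$ is multilinear in $v$, we have $|z_\sigma|\le1$ on the whole cube. Hence $G[-1,1]^4\supseteq[-2,2]^3$. Applying this along each of $m$ tensor axes gives
$$G^{\otimes m}[-1,1]^{4^m}\supseteq[-2^m,2^m]^{3^m}.\tag{4}$$

Choose $m\ge0$ with $6^m\le B<6^{m+1}$, and consider a batch $v$ of $3^m$ odd integers in $[-B,B]$. By (4), $v=G^{\otimes m}z$ for a real vector $z$ with $\|z\|_\infty\le B/2^m<6\cdot3^m$.

Round each entry of $z$ to a nearest even integer, obtaining $\tilde z$ with $\|\tilde z\|_\infty\le6\cdot3^m$. The remainder $\rho=v-G^{\otimes m}\tilde z$ has odd entries of absolute value at most $4^m$.

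Store the entries of $\tilde z$ in $4^m$ registers of length $6\cdot3^m$. Store those of $\rho$ in $3^m$ registers of length $2\cdot4^m+1$. The resulting weight vector is balanced.

Let $A_i$ contain the front of the register for $\rho_i$. For each column index $c$, add the front of the register for $\tilde z_c$ if $(G^{\otimes m})_{ic}=1$, and its mirror otherwise. These sets do not depend on $v$, and
$$w(A_i)=\rho_i+(G^{\otimes m}\tilde z)_i=v_i .$$

One batch uses at most $18\cdot12^m$ weights. We take $\lceil K/3^m\rceil$ batches and fill unused entries with $1$. Since $4^5\le6^4$, the total number of weights is at most
$$18(K+3^m)4^m\le18(K+B)B^{4/5}.\qquad\square$$

## Appendix B. Finishing the Proof of Theorem 3

By monotonicity, we may assume that $N$ is large and even.

**Integer coefficients.** A seed is defined by finitely many strict inequalities. We may therefore make its coefficients rational, and then integral by scaling. Replacing $\varphi_i$ by $2\varphi_i+1$ preserves its sign wherever it is a nonzero integer. Thus we may write
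$$\varphi_i(u)=\sum_{j=1}^ka_{ij}u_j+b_i,\qquad a_{ij}\in\mathbb Z,\quad b_i\text{ odd}.$$
Let $t=\max|a_{ij}|$. By Bertrand's postulate, there is an odd prime $D\ge t$ with $N^{1/4}\le D\le4N^{1/4}$. Put $\Pi=\mathbb F_D^2$.

**Layout.** Let $Q\le N/(kD^2)$ be a positive integer, to be fixed below. Note that $Q\le D^2$. The *data weights* are $w_{q,j,p}$ for $q\in[Q]$, $j\in[k]$ and $p\in\Pi$, so each pair $(q,j)$ carries one plane. We add the following banks on disjoint coordinates.

- For each $j\in[k]$ and each slope $0\le\tau<t$, one bank holds the totals of all lines of slope $\tau$ in the planes $(q,j)$, $q\in[Q]$. A second bank holds their negatives. Each has $QD$ entries bounded by $D$.
- For each $j\in[k]$, one bank holds the negated totals of the planes $(q,j)$. It has $Q$ entries bounded by $D^2$.
- For each $i\in[r]$, one bank holds $\varepsilon_qb_i$ for $q\in[Q]$. The signs $\varepsilon_q$ will depend on the labeling.

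All these entries are odd, so Lemma 4 applies. The three kinds of bank have sizes $O(D^{19/5})$, $O(D^{18/5})$ and $O(D^2)$, and the number of banks depends only on the seed. For a sufficiently large constant $C$, we can therefore take
$$Q=\left\lfloor\frac{N-CN^{19/20}}{kD^2}\right\rfloor$$
and have at least $kD^2$ coordinates left over. We call these the *padding*.

**Inputs.** For $q\in[Q]$, $p\in\Pi$ and $i\in[r]$, define a set $A_{q,p,i}$ as follows. For each $j\in[k]$, put $a=|a_{ij}|$ and work in the plane $(q,j)$.

- If $a_{ij}\le0$, include $U_a(p)$ and the bank subsets that read $-w(\ell_\tau(p))$ for $\tau<a$.
- If $a_{ij}>0$, include $\Pi\setminus U_a(p)$, the bank subset that reads $-w(\Pi)$, and the bank subsets that read $w(\ell_\tau(p))$ for $\tau<a$.

Finally, include the bank subset that reads $\varepsilon_qb_i$.

The set $A_{q,p,i}$ does not depend on the labeling. It takes at most one subset from each plane and each bank, so its pieces are disjoint. Whenever the banks hold their prescribed values, Lemma 5 gives
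$$w(A_{q,p,i})=\sum_{j=1}^ka_{ij}w_{q,j,p}+\varepsilon_qb_i.\tag{5}$$

**Weights.** Let labels $y_{q,p}=(y_{q,p,i})_{i\in[r]}$ be given. For a cut $c\in\{0,\dots,Q\}$, set $\varepsilon_q=1$ for $q\le c$ and $\varepsilon_q=-1$ for $q>c$. Define
$$(w_{q,j,p})_{j\in[k]}=\varepsilon_q\,u(\varepsilon_qy_{q,p}),$$
and fill the banks accordingly. For every cut, (5) yields
$$y_{q,p,i}\,w(A_{q,p,i})=(\varepsilon_qy_{q,p,i})\,\varphi_i\big(u(\varepsilon_qy_{q,p})\big)>0.\tag{6}$$

Let $T(c)$ be the sum of the data weights. Admissibility gives $T(0)\ge0\ge T(Q)$, and consecutive values of $T$ differ by at most $2kD^2$. Hence some cut satisfies $|T(c)|\le kD^2$.

The banks are balanced, so they have even size. Since $N$ is even, the number of padding weights has the same parity as the number of data weights, and hence as $T(c)$. We can therefore make the padding sum to $-T(c)$.

Now $w$ is balanced. By (1) and (6), it gives each input $x_{A_{q,p,i}}$ its prescribed label. We have shattered $rQD^2=\frac rkN-O(N^{19/20})$ inputs. $\square$

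## Appendix C. Full Proof of Theorem 6

**Weights in $\{\pm1\}$.** Let $N$ be odd, and let $x_1,\dots,x_m$ be shattered, with $m=d(N)$. Negating a coordinate in all inputs preserves shattering, so we may assume $x_m=\mathbf 1$.

Every labeling of $x_1,\dots,x_{m-1}$ is realized by a weight vector $u$ that labels $x_m$ negatively. Such a $u$ has at most $(N-1)/2$ positive entries. No inner product vanishes, so the functions $x_i\cdot u$ for $i<m$ form an $(N,m-1,\frac{N-1}2)$-seed.

Adding the $(1,1,1)$-seed gives an admissible $(N+1,m,\frac{N+1}2)$-seed. Thus $d(N)\le\alpha^*(N+1)$. Monotonicity gives $\limsup d(N)/N\le\alpha^*$ over all $N$, and Theorem 3 gives $\liminf d(N)/N\ge\alpha^*$.

**Upper bound for $\{0,1\}$.** Let $x_1,\dots,x_m$ be shattered by weights $w\in\{0,1\}^N$, and write $u=2w-\mathbf 1$. The functions $x_i\cdot w-\frac12$ are affine in $u$, never vanish on the cube, and have the signs of the labels.

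If $x_m\cdot\mathbf 1\ge0$, prescribe a negative label for $x_m$. This forces $x_m\cdot u\le0$. Otherwise prescribe a positive label, which forces $-x_m\cdot u\le0$. In either case, a fixed change of coordinate signs produces an admissible seed with $k=N$ and $r=m-1$. Hence $d_{01}(N)\le\alpha^*N+1$.

**Lower bound for $\{0,1\}$.** Let $N$ be odd, and let $x_1,\dots,x_m$ be shattered by $\pm1$ weights, with $m=d(N)\le N$. Put $R=\lceil2\sqrt{N\ln(2N)}\rceil$.

Negate each coordinate independently with probability $1/2$. By Hoeffding's inequality and a union bound, some outcome has $|s_i|\le R$ for all $i$, where $s_i=x_i\cdot\mathbf 1$. Since $N$ is odd, negating an input also preserves shattering. We may thus assume $s_i\equiv1\pmod4$.

Append $2R$ coordinates to each $x_i$, with entries summing to the even integer $(1-s_i)/2$. Given $w\in\{\pm1\}^N$, use the weights $(w+\mathbf 1)/2$ on the old coordinates and $1$ on the new ones. The inner product becomes $(w\cdot x_i+1)/2$, which is positive exactly when $w\cdot x_i$ is positive.

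So $d_{01}(N+2R)\ge d(N)$. Since $R=o(N)$, monotonicity gives $\liminf d_{01}(N)/N\ge\alpha^*$. $\square$

## Appendix D. Full Proof of Theorem 7

We use $0/1$ coordinates, which differ from $\pm1$ coordinates by an affine change. Let $n\in\{8,13\}$, and take the nonincreasing sequence
$$(a_1,\dots,a_{12})=(24,12,12,6,6,3,3,2,2,2,0,0),$$
whose sum is $72$. Identify $V\subseteq\mathbb Z_n$ with its indicator $v$, and define
$$g_i(V)=\sum_{t=1}^{n-1}a_tv_{i+t},\qquad\Phi(V)=\{i\notin V:\ g_i(V)\ge24\}.$$

**Claim.** *For $n=8$, every $M\subseteq\mathbb Z_n$ with $|M|\le3$ equals $\Phi(V)$ for some $V$ with $|V|\le3$. For $n=13$, every $M$ with $|M|\le4$ equals $\Phi(V)$ for some $V$ with $|V|\le7$.*

*Proof.* First suppose that $n=13$ and $M$ consists of four consecutive positions. By rotation, let $M=\{0,1,2,3\}$, and take $V=\{4,\dots,10\}$. Then $g_0=a_4+\dots+a_{10}=24$, and $g_1,g_2,g_3\ge g_0$. The other two positions outside $V$ have $g_{11}=12$ and $g_{12}=18$. Hence $\Phi(V)=M$.

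In all other cases, put an opening bracket at each position of $M$. While an unmatched opening bracket remains, choose one whose next unmatched position around the cycle is outside $M$. Put its closing bracket there. Such a choice exists because $|M|<n/2$.

At each step, the positions strictly inside the new pair are already matched among themselves. At the end, the unmatched positions therefore cut the cycle into correctly bracketed words. Let $V$ be the set of closing brackets, so $|V|=|M|$.

For $i\notin V$, let $\delta_1<\delta_2<\cdots$ be the forward distances from $i$ to the elements of $V$.

If $i$ is unmatched, at least $t$ opening brackets lie between $i$ and the $t$-th closing bracket after it. Thus $\delta_t\ge2t$, and
$$g_i(V)\le a_2+a_4+a_6+a_8=23 .$$

If $i\in M$, let its partner be the $t$-th closing bracket after it. The pair encloses a correctly bracketed word with $t-1$ pairs. Thus $\delta_t=2t-1$, and $\delta_{t-1}=2t-2$ when $t\ge2$. The possibilities are as follows.

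| $t$ | First $t$ distances | Lower bound on $g_i(V)$ |
|---|---|---|
| 1 | $(1)$ | $24$ |
| 2 | $(2,3)$ | $12+12$ |
| 3 | $(\delta_1,4,5)$ with $\delta_1\le3$ | $12+6+6$ |
| 4 | $(\delta_1,\delta_2,6,7)$ with $\delta_1\le3$, $\delta_2\le5$ | $12+6+3+3$ |

The only further possibility is $(4,5,6,7)$. It forces $M=\{i,i+1,i+2,i+3\}$, which was treated first. Each bound in the table equals $24$, so $\Phi(V)=M$. $\square$

For example, with $n=8$ and $M=\{0,1,3\}$, the matching gives $V=\{2,4,5\}$. The scores at the positions $0,1,3,6,7$ are $24,42,39,12,21$.

Now add a switch coordinate $c\in\{0,1\}$, and define
$$\varphi_i(v,c)=73v_i+24c-g_i(V)-\tfrac12,\qquad i\in\mathbb Z_n .$$
These functions never vanish on the cube, and $\varphi_i>0$ whenever $v_i=1$. The set of indices with $\varphi_i<0$ is $\mathbb Z_n\setminus V$ when $c=0$, and $\Phi(V)$ when $c=1$.

Let $M$ be the prescribed set of negative labels.

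- For $n=8$ and $|M|\ge4$, take $c=0$ and $V=\mathbb Z_8\setminus M$. For $|M|\le3$, take $c=1$ and use the Claim. At most $4$ of the $9$ coordinates equal $1$.
- For $n=13$ and $|M|\ge5$, take $c=0$ and $V=\mathbb Z_{13}\setminus M$. For $|M|\le4$, take $c=1$ and use the Claim. At most $8$ of the $14$ coordinates equal $1$.

This gives both seeds. $\square$

## Appendix E. Full Proof of Theorem 8

**Ternary weights.** Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$, so $d_{\rm ter}(N)\le N$. For the lower bound, take $x_i=2e_i-\mathbf 1$, so that $w\cdot x_i=2w_i-w([N])$.

Let $P$ be the set of positive labels. If $1\le|P|\le N/2$, put weight $1$ on $P$, weight $-1$ on $|P|-1$ other coordinates, and weight $0$ elsewhere. Then $w([N])=1$, and the labels are correct. If $P$ is empty, take $w=\mathbf 1$, which works for $N\ge3$. No inner product vanishes in either case, so negating $w$ gives the remaining labelings.

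**Binary weights.** The case $N=1$ is trivial, and $d(3)=3$ and $d(7)=7$ are established in [11, 12]. Let $N\ge5$ be odd with $d(N)=N$. Then $F(w)=\operatorname{sgn}(Xw)$ is a bijection of $\{\pm1\}^N$ for some $X\in\{\pm1\}^{N\times N}$. If $w$ is uniform, so is $y=F(w)$. We show that $N=7$.

*Step 1: the inverse map.* For every $w$,
$$\|Xw\|_1=w\cdot X^\top y\le\|X^\top y\|_1 .$$
Each entry of $Xw$, and each entry of $X^\top y$, is distributed as a sum of $N$ independent uniform signs. Both sides thus have the same expectation, and equality holds for every $w$. The entries of $X^\top y$ are odd, so
$$w=\operatorname{sgn}(X^\top F(w)).\tag{7}$$

*Step 2: inner products of rows.* Negating rows or columns preserves bijectivity. Take two rows, and negate one if necessary so that they differ in $t<N/2$ places. Their labels differ exactly when $|A|>|B|$, where $A$ and $B$ are independent sums of $t$ and $N-t$ uniform signs. This event must have probability $1/2$. In particular, $t\ge1$.

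If $N-t=t+1$, write $B$ as an independent copy $A'$ of $A$ plus one sign. Then
$$\Pr(|A|>|B|)=\Pr(|A|>|A'|)+\tfrac12\Pr(|A|=|A'|\ne0)=\tfrac12-\tfrac12\Pr(A=0)^2 .$$
For each possible value $a\ge1$ of $|A|$, adding two signs to $B$ changes $\Pr(|B|<a)$ by
$$\tfrac12\big(\Pr(B=a+1)-\Pr(B=a-1)\big)<0 .$$
So the probability is below $1/2$ whenever $N-t>t+1$. It follows that $t=(N-1)/2$ and that $t$ is odd. Hence $N=4n-1$ with $n\ge2$, and distinct rows have inner product $\pm1$.

*Step 3: a Hadamard matrix.* Normalize so that row $1$ is $\mathbf 1$ and every other row sums to $-1$. For distinct $i,l\ge2$, the number
$$\sum_j(1+X_{ij})(1+X_{lj})=N-2+x_i\cdot x_l$$
is divisible by $4$. Thus $x_i\cdot x_l=-1$.

Prepend a column of ones, which makes the rows orthogonal. Add a final row, indexed by $*$, that is orthogonal to them and has squared norm $4n$. The columns $h_0,\dots,h_N$ of the resulting square matrix $H$ are orthogonal and have squared norm $4n$. Hence the new row has entries $\pm1$.

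Choose its sign so that $h_0=\mathbf 1$. Since row $*$ is orthogonal to row $1$, it has exactly $2n-1$ positive entries among the columns $1,\dots,N$.

*Step 4: products of columns.* Fix distinct $a,b\in[N]$, and put $P=[N]\setminus\{a,b\}$. Let $R$ be the set of rows of $H$ in which both $h_a$ and $h_b$ equal $-1$. Orthogonality gives $|R|=n$. For $p\in P$, set
$$\lambda_p=\sum_{i\in R}H_{ip}=\tfrac14\langle h_a\odot h_b,h_p\rangle,$$
so that $\lambda_p\equiv n\pmod2$. The vector $h_a\odot h_b$ is orthogonal to $h_0$, $h_a$ and $h_b$. Therefore
$$n\,(h_a\odot h_b)=\sum_{p\in P}\lambda_ph_p .$$
Evaluating this in row $1$, evaluating it in row $*$, and taking norms give
$$\sum_p\lambda_p=n,\qquad\sum_p\lambda_pH_{*p}=nH_{*a}H_{*b},\qquad\sum_p\lambda_p^2=n^2.\tag{8}$$

Take $w=\mathbf 1-2e_a-2e_b$. Its inner product with row $1$ of $X$ is $N-4>0$. Its inner product with row $i\ge2$ is $-1-2(X_{ia}+X_{ib})$. Thus $F(w)$ is obtained from $\tilde y=-h_0+2\mathbf 1_R+2e_1$ by deleting entry $*$. By (7), every $p\in P$ satisfies
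$$1\le(X^\top F(w))_p=2\lambda_p+2-\tilde y_*H_{*p}.\tag{9}$$

Suppose that $n$ is odd. Choose $a,b$ with $H_{*a}=H_{*b}=-1$, so that $\tilde y_*=1$. For each of the $2n-1$ indices $p\in P$ with $H_{*p}=1$, inequality (9) and parity give $\lambda_p\ge1$. By the first two identities in (8), these $\lambda_p$ sum to $n$. This contradicts $n\ge2$.

So $n$ is even. For any $a,b$, inequality (9) and parity now give $\lambda_p\ge0$ for all $p$. By the first and third identities in (8), exactly one $\lambda_p$ is nonzero, and $h_a\odot h_b=h_p$. The columns of $H$ therefore form an elementary abelian $2$-group under $\odot$, and $N+1$ is a power of two.

*Step 5: a collision.* Suppose that $N\ge15$. Let $W$ index four independent elements of this group together with their product. In every row, the five corresponding entries have product $1$, so their sum is $5$, $1$ or $-3$.

For $w=\mathbf 1-2\mathbf 1_W$, the first entry of $Xw$ is $N-10\ge5$, and all other entries lie in $\{-11,-3,5\}$. Flipping one weight changes each entry by $2$ and so changes no sign. This contradicts injectivity. Hence $N=7$. $\square$

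## Appendix F. Full Proof of Theorem 9

The upper bound follows by counting weight vectors. For the lower bound, we may assume that $n$ is large. Put $L=\lfloor\sqrt n\rfloor$ and $B=\lfloor(n-L-2)/(L+2)\rfloor$, so that $BL=n-O(\sqrt n)$.

Give each hidden unit $B$ blocks of $L$ data weights and $B+1$ registers of length $1$. The last register holds $+1$. At least $L$ weights remain as padding.

For $\kappa\in\mathbb Z_K$, $b\in[B]$ and $l\in[L]$, define an input by specifying the single weight that each unit reads through (1):

- unit $\kappa$ reads its data weight $(b,l)$;
- unit $\kappa+1$ reads the front of its register $b$;
- every other unit reads the front of its last register.

Let labels $y_{\kappa,b,l}$ be given. For signs $\varepsilon_{\kappa,b}$, set data weight $(b,l)$ of unit $\kappa$ to $\varepsilon_{\kappa,b}\,y_{\kappa,b,l}$. Store $\varepsilon_{\kappa,b}$ in register $b$ of unit $\kappa+1$.

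Fix $\kappa$, and change the signs $\varepsilon_{\kappa,1},\dots,\varepsilon_{\kappa,B}$ from $+1$ to $-1$ one at a time. The data sum of unit $\kappa$ moves from some value $T$ to $-T$ in steps of size at most $2L$. At some stage its absolute value is at most $L$, and we keep those signs. Registers are balanced, so the choices for different $\kappa$ do not interact.

Since $n$ is odd, the padding can bring the total weight of each unit to $1$. By (1), each unit then outputs the weight that it reads. The product of the outputs is $\varepsilon_{\kappa,b}^2\,y_{\kappa,b,l}=y_{\kappa,b,l}$. Thus $KBL=K(n-O(\sqrt n))$ inputs are shattered. $\square$

## References

[1] I. Benjamini, G. Cohen, and I. Shinkar. Bi-Lipschitz bijection between the Boolean cube and the Hamming ball. *Israel Journal of Mathematics*, 212:677–703, 2016.

[2] R. H. Bruck. Finite nets II: Uniqueness and imbedding. *Pacific Journal of Mathematics*, 13, 1963.

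[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 1965.

[4] J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. arXiv:1809.07742, 2018.

[5] C. Greene and D. J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 20, 1976.

[6] B. Huang. Capacity threshold for the Ising perceptron. In *FOCS*, 2024. arXiv:2404.18902.

[7] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020.

[8] D. E. Knuth. Efficient balanced codes. *IEEE Transactions on Information Theory*, 32, 1986.

[9] W. Krauth and M. Mézard. Storage capacity of memory networks with binary couplings. *Journal de Physique*, 50, 1989.

[10] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56, 2010.

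[11] S. Mertens. On the Vapnik–Chervonenkis dimension of the Ising perceptron. *Journal of Physics A*, 29:L199–L204, 1996.

[12] S. Mertens and A. Engel. Vapnik–Chervonenkis dimension of neural networks with binary weights. *Physical Review E*, 55:4478–4488, 1997.

[13] Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010, 2026.

[14] S.-Q. Zhang. On the expressive power of weight quantization in large language models. arXiv:2606.22249, 2026.
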